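# The Capacity of Early Decoding in Sparse OFDM Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract**—Channel aware sparse transmission (CAST) shortens the access latency by decoding an OFDM symbol with $N$ independently Rayleigh faded subcarriers from its first $m$ samples. In this paper, we determine how much information any code can deliver in this way. When $N\ge m\sqrt{\mathrm{SNR}}$, the limit per sample is $\frac13\log\mathrm{SNR}$ if the channel is unknown, and $\frac23\log\mathrm{SNR}$ if the transmitter knows the subcarrier gains. Up to rounding, both values are exact within a universal additive constant, and both are attained by $2m/3$ nonorthogonal subcarriers. Orthogonal subcarriers give pre-log factors of only $0$ and $\frac12$. We also find the limit for $k$ active subcarriers within a constant per subcarrier. For arbitrary $N$, we find the limit per sample within $O(\log\log\mathrm{SNR})$, again up to rounding. It is piecewise linear in $\log\mathrm{SNR}$, with slopes $\frac13,\frac19,\frac1{27},\dots$ when the channel is unknown. All bounds hold for a single OFDM symbol and a prescribed error probability.

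**Index Terms**—Low latency communications, sparse transmission, noncoherent capacity, super-resolution.

## I. Introduction

A receiver that must buffer a whole OFDM symbol cannot react in less than one symbol period. To remove this delay from grant signaling in time division duplexing (TDD) systems, Kim, Ji and Shim proposed CAST [1]. As in sparse vector coding [2], the message is placed on $k$ out of $N$ subcarriers. The receiver then uses only the first $m$ samples. Three ideas underlie the scheme: the support can be read without channel knowledge, the transmitter can exploit the subcarrier gains, and compressed sensing suggests that $m\approx 4k\log N$ samples are enough. The analysis in [1] bounds the success probability of one decoder when the active subcarriers are orthogonal over the $m$ samples. It leaves open how many samples a message actually needs.

Two lines of work bear on this question. In spectral estimation, Fourier submatrices with consecutive rows are known to be exponentially ill-conditioned in the worst case [3], [4], although sums of $k$ tones can be denoised almost as well as $k$-sparse vectors [5]. Without noise, about $3k/2$ samples identify $k$ generic undamped tones [6]. These results concern estimation and do not give a coding limit.

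In information theory, independent Rayleigh fading without channel knowledge supports only $\log\log\mathrm{SNR}+O(1)$ nats per dimension [7], [8], and an unknown phase halves the pre-log factor [9]. Positive noncoherent pre-log factors have been obtained when the channel has few unknown parameters, as with block fading [10], low-rank correlation [11] or spatial sparsity [12]. Multitone frequency keying has been analyzed in the wideband regime [13]. To our knowledge, the capacity of the early-sample channel has not been determined.

The aim of this paper is to determine it. A count of parameters suggests the answer. A tone has three real parameters: frequency, magnitude and phase. Hence $m$ complex samples can resolve at most $2m/3$ tones. A transmitter with no channel knowledge controls one parameter of the three, and one that knows the gains controls two. The difficulty is to show that no other strategy does better. A code may use all $N$ subcarriers, clustered at many scales and with very different powers, and the error term per sample must not grow with $m$ or $N$.

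The contributions are as follows.

- We show that $k\le 2m/3$ tones on a fine grid carry $k\log\frac mk+\frac{dk}{2}\log\frac{m\,\mathrm{SNR}}{k}+O(k)$ nats, where $d=1$ without channel knowledge and $d=2$ with the gains (Theorem 1). In particular, at fixed $k$ and SNR, telling $\binom Nk$ supports apart takes a number of samples that is polynomial in $N$.
- We show that no code, sparse or not, exceeds $\frac d3m\log\mathrm{SNR}+O(m)$ nats, and that $2m/3$ tones attain this limit (Theorem 2).
- We find the limit for every ratio $N/m$. It is attained by layers of tones, each of which fills two thirds of the dimensions left by the stronger layers (Theorem 3).

The achievability proof uses Prony's annihilating polynomial in the real form that underlies [6], and a Jacobian estimate in the spirit of [11]. The converse uses an auxiliary output distribution, as in [8], [14]. We build that distribution by a greedy selection related to pivoted Cholesky factorization and adaptive sampling [15]. The new step is to quantize each selected column after projecting and renormalizing it, which makes clustered tones no more costly to describe than separated ones.

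Section II states the problem. Section III presents the codes and the main results, Section IV discusses their consequences, and Section V concludes. The propositions are proved in the appendices.

*Notation.* Logarithms are natural, and $t_+=\max(t,0)$. The letter $C$ denotes positive universal constants, which may change from line to line. The orthogonal projector onto $V$ is $\Pi_V$. Real subspaces are complexified when complex vectors are projected onto them.

## II. Access Latency under Early Decoding

The access latency in [1] consists of propagation, waiting, buffering and decoding times. We study the buffering time $m/f_s$, where $f_s$ is the sampling rate. Let $m\le N$. After removal of the cyclic prefix, the first $m$ samples are

$$
\mathbf y=\sum_{j=0}^{N-1}h_jx_j\mathbf a_j+\mathbf v .
$$

Here $\mathbf a_j=m^{-1/2}(e^{2\pi \mathrm i jt/N})_{0\le t<m}$, $x_j$ is the symbol on subcarrier $j$, and $\mathbf v\sim\mathcal{CN}(0,\mathbf I)$. As in [1], the $h_j$ are i.i.d. $\mathcal{CN}(0,1)$. We consider two transmitters, indexed by $d$.

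- *Blind* ($d=1$): the symbols depend only on the message. Put $p_j=|x_j|^2$.
- *Channel aware* ($d=2$): the symbols may also depend on the gains $|h_0|,\dots,|h_{N-1}|$, as the support does in CAST. Put $p_j=|h_jx_j|^2$.

Given what the transmitter knows, the output has the law of

$$
\mathbf y=\sum_j\sqrt{p_j}\,\zeta_j\mathbf a_j+\mathbf v, \tag{1}
$$

where the $\zeta_j$ are i.i.d., standard complex Gaussian for $d=1$ and uniform on the unit circle for $d=2$.

Every transmitted power vector $\mathbf p$ must have at most $k$ nonzero entries and satisfy $\sum_jp_j\le m\alpha$. Thus $\alpha$ is the received SNR per sample. The decoder sees only $\mathbf y$. For $d=2$, our upper bounds also hold if it knows the gains.

Let $b_d$ be the logarithm of the largest number of equiprobable messages that can be sent in one symbol with average error probability at most $\epsilon$. Throughout, $\alpha\ge8$ and $0<\epsilon\le\frac12$. We write

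$$
R=N/m,\qquad w=2\log R .
$$

## III. Nonorthogonal Sparse Transmission

### A. System Description

For real $\theta$, define

$$
\mathbf a(\theta)=m^{-1/2}\big(e^{\mathrm i\tau_t\theta}\big)_{0\le t<m},\qquad \tau_t=\frac{2\pi}{m}\Big(t-\frac{m-1}2\Big).
$$

Up to a phase, which we absorb into $h_j$, we have $\mathbf a_j=\mathbf a(j/R)$. The subcarriers therefore form a grid of spacing $1/R$ on the circle $\mathbb R/m\mathbb Z$. We call the integers $c=0,\dots,m-1$ *cells*. Their vectors $\mathbf a(c)$ are orthonormal.

All inner products $\mathbf a(c)^*\mathbf a(\theta)$ are real. We work in the basis $\{\mathbf a(c)\}$ unless stated otherwise, so that $\mathbf a(\theta)\in\mathbb R^m$. Two standard facts will be used.

*Zeros.* Let $\mathcal T_n$ be the space of real-valued functions in the span of $e^{2\pi\mathrm i(t-(n-1)/2)\theta/m}$, $0\le t<n$. It has dimension $n$, and $\mathcal T_n\mathcal T_{n'}\subset\mathcal T_{n+n'-1}$. A nonzero member has at most $n-1$ zeros modulo $m$. The map $\mathbf u\mapsto\mathbf u^T\mathbf a(\cdot)$ identifies $\mathbb R^m$ with $\mathcal T_m$. In particular, any $m$ columns with distinct frequencies are linearly independent.

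*Large sieve* [16]. If the $\theta_c$ are $\frac14$-separated modulo $m$, then

$$
\Big\|\sum_c\xi_c\mathbf a(\theta_c)\Big\|\le\sqrt5\,\|\boldsymbol\xi\|. \tag{2}
$$

Differentiation in $\theta$ applies a fixed matrix of norm at most $\pi$. Suppose that $\theta_c$ and $\tilde\theta_c$ lie within $\frac14$ of cell $c$. Integrating (2) gives, for $l=0,1$,

$$
\Big\|\sum_c\xi_c\big(\mathbf a^{(l)}(\theta_c)-\mathbf a^{(l)}(\tilde\theta_c)\big)\Big\|\le C\|\boldsymbol\xi\|\max_c|\theta_c-\tilde\theta_c|. \tag{3}
$$

### B. Encoding Operation

We use two random codes for the frequencies. All codewords and all their entries are drawn independently.

*1) Layered code.* Assume $R\ge4$. Choose integers $r_1,\dots,r_n\ge0$ and nominal powers $P_1,\dots,P_{n+1}$ such that, with $m_0=m$ and $m_j=m_{j-1}-2r_j$,

$$
3r_j\le m_{j-1},\qquad \alpha\ge P_1\ge\dots\ge P_{n+1}\ge1,\qquad P_j/P_{j+1}\le R^2 . \tag{4}
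$$

Initially all cells are free. Layer $j$ splits the first $3r_j$ free cells into consecutive triples. It occupies the first two cells of each triple and leaves the third free.

Each layer has its own codebook. A codeword assigns to each cell $c$ of the layer a number $\theta_c$, uniform on $[c-\frac18,c+\frac18]$. The tone is sent at the nearest grid point $\hat\theta_c$ with nominal power $P(c)=P_j$. Note that $|\hat\theta_c-c|\le\frac14$.

*2) Sparse code.* Assume that $m$ is even and $k\le m/2$. Form $k$ disjoint groups of $\lfloor m/(2k)\rfloor$ even cells. In each group, a codeword chooses a uniform cell and then a uniform grid point within distance $\eta$ of it. The universal constant $\eta\le\frac14$ is fixed in Appendix B. Every tone has nominal power $P=m\alpha/k$.

*3) Amplitudes.* Let $\kappa=m$ for the layered code and $\kappa=k$ for the sparse code. Put

$$
\mu=\kappa+\log(1/\epsilon),\qquad g=8\mu/\kappa,\qquad \varrho=\sqrt{8\mu g}.
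$$

The blind transmitter sends $\sqrt{P(c)/g}$ on tone $c$. The channel aware transmitter has one more codebook, whose entries $\rho_c$ are distributed as the modulus of a $\mathcal{CN}(0,1)$ variable. It sends $\rho_c\sqrt{P(c)/g}$ divided by the gain of the subcarrier. If $\|\boldsymbol\rho\|^2>8\mu$, it stays silent and we count an error.

The power constraint always holds. Apart from the silent event, both transmitters produce

$$
\mathbf z:=\sqrt g\,\mathbf y=\sum_c\sqrt{P(c)}\,\xi_c\,\mathbf a(\hat\theta_c)+\sqrt g\,\mathbf v. \tag{5}
$$

Over the random code and the channel, the $\xi_c$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the frequencies.

### C. Decoding Process

*1) Frequencies.* For the sparse code, the decoder chooses the codeword whose column span is nearest to $\mathbf z$.

The layered code is decoded in the order $j=1,\dots,n$. At stage $j$, each cell outside the triples of layer $j$ is given a *fixed node*. This node is $\hat\theta_c$ if the cell belongs to an earlier layer, and $c$ otherwise. Let $V$ be the orthogonal complement of the columns at the fixed nodes, so that $\dim V=3r_j$. Define

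$$
\Psi(\boldsymbol\theta,\boldsymbol\xi)=\Pi_V\sum_{c\in\text{layer }j}\xi_c\mathbf a(\theta_c). \tag{6}
$$

The decoder chooses the codeword $\boldsymbol\theta$ for which the set $\mathcal F(\boldsymbol\theta)=\{\Psi(\boldsymbol\theta,\boldsymbol\xi):\|\boldsymbol\xi\|\le\varrho\}$ is nearest to $P_j^{-1/2}\Pi_V\mathbf z$.

*2) Amplitudes.* For $d=2$, the decoder next projects $\mathbf z$ onto the span of the active columns. It chooses the codeword $\boldsymbol\rho$ whose torus

$$
\Big\{\sum_c\sqrt{P(c)}\,\rho_ce^{\mathrm i\phi_c}\mathbf a(\hat\theta_c):\ \phi_c\in\mathbb R\Big\}
$$

is nearest to this projection.

### D. Performance Analysis

The two codes achieve the following rates.

**Proposition 1.** *If $R\ge4$, (4) holds and $k\ge2\sum_jr_j$, then*

$$
b_d\ge\sum_{j=1}^nr_j\log\frac{P_j}{P_{j+1}}+(d-1)\sum_{j=1}^nr_j\log P_j-Cn\Big(m+\log\frac1\epsilon\Big).
$$

*If $R<4$ and $k\ge m$, then $b_2\ge\frac m2\log\alpha-C(m+\log\frac1\epsilon)$.*

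*Proof:* See Appendix A. ∎

**Proposition 2.** *If $m$ is even, $k\le m/2$ and $R^2\ge P=m\alpha/k$, then*

$$
b_d\ge k\log\frac mk+\frac{dk}2\log P-C\Big(k+\log\frac1\epsilon\Big).
$$

*Proof:* See Appendix B. ∎

We turn to the converse. For a power vector $\mathbf p$, let

$$
\mathbf T=\sum_jp_j\mathbf a_j\mathbf a_j^T,\qquad D(t)=\log\det(\mathbf I+e^{-t}\mathbf T).
$$

The function $D$ is nonnegative and convex, and $|D'|\le\operatorname{rank}\mathbf T$.

Fix an integer $1\le\kappa\le m$ and a class of power vectors satisfying $\min(|\operatorname{supp}\mathbf p|,m)\le\kappa$. We call a function $B(\mathbf p)$ an *envelope* of the class if there is a finite list of matrices $\boldsymbol\Gamma\succeq\mathbf I$, with positive weights $\nu(\boldsymbol\Gamma)$ of total at most one, such that every $\mathbf p$ in the class has a $\boldsymbol\Gamma$ with

$$
\operatorname{tr}(\boldsymbol\Gamma^{-1}\mathbf T)\le4\kappa,\qquad \log\frac{\det\boldsymbol\Gamma}{\nu(\boldsymbol\Gamma)}\le B(\mathbf p). \tag{7}
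$$

**Proposition 3.** *If $B$ is an envelope of the admissible power vectors, then*

$$
b_d\le\sup_{\mathbf p}\big[B(\mathbf p)-D(0)/d\big]+C\kappa .
$$

*Proof:* See Appendix C. ∎

**Proposition 4.** *Let $s>0$. The class with $\min(|\operatorname{supp}\mathbf p|,m)\le\kappa$ and $\sum_jp_j\le\kappa e^s$ has the envelopes*

$$
\kappa\log\frac m\kappa+2D(0)-D(s/2)+C\kappa, \tag{8}
$$

$$
\kappa\log\frac m\kappa+\frac32D(0)-\frac12D(w)+3\kappa\log(s+2)+C\kappa. \tag{9}
$$

*Proof:* See Appendix D. ∎

Three rules follow directly from (7).

- The minimum of $n$ envelopes, plus $\log n$, is an envelope: merge the lists and divide the weights by $n$.
- If $\kappa=m$ and $\sum_jp_j\le me^s$, then $ms$ is an envelope: take $\boldsymbol\Gamma=e^s\mathbf I$.
- For $0\le t<s$, an envelope $B$ of the scaled vectors $e^{-t}\mathbf p$ gives the *shifted* envelope $mt+B(e^{-t}\mathbf p)$: multiply each $\boldsymbol\Gamma$ by $e^t$.

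We can now state the main results.

**Theorem 1 (given sparsity).** *Let $k\le m$ and*

$$
b^\circ_d=k\log\frac mk+\frac{dk}2\log\frac{m\alpha}k .
$$

*For every $N$, $b_d\le b_d^\circ+Ck$. If $k$ is even, $k\le2m/3$ and $N\ge m\sqrt{m\alpha/k}$, then $b_d\ge b_d^\circ-C(k+\log\frac1\epsilon)$.*

*Proof:* Use (8) with $\kappa=k$ and $s=\log(m\alpha/k)$. Since $\operatorname{rank}\mathbf T\le k$, we have $D(0)-D(s/2)\le ks/2$ and $D(0)\le k\log(1+e^s)$. Proposition 3 gives the upper bound.

For the lower bound we may assume $m\alpha/k\ge16$, since otherwise $b_d^\circ\le Ck$. Then $R\ge4$. If $k\ge m/4$, apply Proposition 1 with $n=1$, $r_1=k/2$, $P_1=\alpha$ and $P_2=1$. If $k<m/4$, apply Proposition 2, discarding the last sample when $m$ is odd. Discarding it preserves the SNR per sample and changes $b_d^\circ$ by at most $Ck$. ∎

**Theorem 2 (the one-third and two-thirds laws).** *For all $N$ and $k$,*

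$$
b_d\le\frac d3\,m\log\alpha+Cm .
$$

*If $N\ge m\sqrt\alpha$ and $k\ge2\lfloor m/3\rfloor$, then*

$$
b_d\ge d\Big\lfloor\frac m3\Big\rfloor\log\alpha-C\Big(m+\log\frac1\epsilon\Big).
$$

*Proof:* Let $\kappa=m$ and $s=\log\alpha$. Shift (8) by $t=s/3$. By the convexity of $D$, the resulting envelope satisfies

$$
\frac{ms}3+2D(s/3)-D(2s/3)+Cm\le D(0)+\frac{ms}3+Cm. \tag{10}
$$

Now suppose that $D(0)+F$ is an envelope, for some number $F$. Its minimum with the envelope $ms$ is at most $\frac12(D(0)+F+ms)$. Proposition 3 therefore gives

$$
b_1\le F+Cm,\qquad b_2\le\tfrac12(ms+F)+Cm. \tag{11}
$$

Taking $F=ms/3+Cm$ proves the upper bound.

The lower bound is trivial if $\alpha<16$. Otherwise apply Proposition 1 with $n=1$, $r_1=\lfloor m/3\rfloor$, $P_1=\alpha$ and $P_2=1$. ∎

**Theorem 3 (any number of subcarriers).** *Let $m\le k\le N$ and $s=\log\alpha$. Define*

$$
\Phi_1=\sum_{j\ge1}\frac2{3^{j+1}}\min\Big\{2j\log\frac Nm,\ s\Big\},\qquad \Phi_2=\frac{s+\Phi_1}2 .
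$$

*Then*

$$
m\Phi_d-2s-C\Big(m+\log\frac1\epsilon\Big)\log s\ \le\ b_d\ \le\ m\Phi_d+Cm\log s .
$$

*Proof:* Let $n=\lceil\log_3s\rceil$, so that $3^{-n}s\le1$.

For the upper bound, let $n'=\min(n,\lceil s/w\rceil)$, with $n'=n$ if $w=0$. For $0\le j<n'$, shifting (9) by $jw$ gives the envelope

$$
mjw+\tfrac32D(jw)-\tfrac12D((j+1)w)+Cm\log s .
$$

Give this envelope the coefficient $2\cdot3^{-j-1}$, and give the envelope $ms$ the coefficient $3^{-n'}$. The coefficients sum to one, so the minimum of the envelopes is at most this combination. Its determinant terms telescope:

$$
\sum_{j<n'}\big[3^{-j}D(jw)-3^{-j-1}D((j+1)w)\big]\le D(0).
$$

The terms $mjw$ and $ms$ contribute exactly $m\Phi_1$ if $n'w\ge s$. Otherwise $n'=n$, and they contribute at most $m\Phi_1+m$. Hence $D(0)+m\Phi_1+Cm\log s$ is an envelope, and (11) applies.

For the lower bound, first let $R<4$. Then $\Phi_1\le\log R\le\log4$. The claim is trivial for $d=1$, and for $d=2$ it follows from the last part of Proposition 1.

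If $R\ge4$, choose $r_j=\lfloor m_{j-1}/3\rfloor$ and $\log P_j=(s-(j-1)w)_+$. Put $w_j=\log(P_j/P_{j+1})$ for all $j\ge1$. Then $\sum_jw_j=s$, and summation by parts gives $\Phi_1=\sum_j3^{-j}w_j$. By induction, $m3^{-j}\le m_j\le m3^{-j}+2$, so that $r_j\ge m3^{-j}-1$. Therefore

$$
\sum_{j\le n}r_jw_j\ge m\Phi_1-m-s
$$

and

$$
\sum_{j\le n}2r_j\log P_j=\sum_{j\ge1}w_j\big(m-m_{\min(j,n)}\big)\ge m(s-\Phi_1)-m-2s .
$$

Proposition 1 completes the proof. ∎

The order $m\log\log\alpha$ of the upper error term cannot be reduced. At $N=m$ we have $\Phi_1=0$, while each subcarrier has capacity $\log\log\alpha+O(1)$ [8].

## IV. Numerical Values and Consequences

Table I evaluates the leading terms of Theorem 3 for $N/m=\alpha^\beta$. The column $\beta=0$ corresponds to a fixed set of $m$ orthogonal subcarriers. Orthogonality simplifies the CAST decoder. At high SNR on a fine grid, however, it costs the whole pre-log factor of the blind transmitter and a quarter of that of the channel aware one.

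**Table I.** Pre-log factor per sample, $\Phi_d/\log\alpha$.

| $\beta$ | $0$ | $1/6$ | $1/4$ | $1/3$ | $\ge1/2$ |
|---|---|---|---|---|---|
| Blind | $0$ | $13/81$ | $2/9$ | $7/27$ | $1/3$ |
| Channel aware | $1/2$ | $47/81$ | $11/18$ | $17/27$ | $2/3$ |

By Theorem 2, a long message of $b$ nats needs about $3b/(d\log\alpha)$ samples at high SNR on a fine grid. Knowing the gains thus halves the minimum buffering time at a given received SNR.

For a fixed number $k\le m$ of tones, Theorem 1 shows that $b$ nats require

$$
m\ge C^{-1}k\,\alpha^{-d/(d+2)}\exp\frac{2b}{(d+2)k}.
$$

This is tight up to a constant factor when $\epsilon\ge e^{-k}$ and the lower bound of that theorem applies. Taking $b=\log\binom Nk\ge k\log(N/k)$ gives

$$
m\ge C^{-1}(kN^2/\alpha)^{1/3}\quad(d=1),\qquad m\ge C^{-1}(kN/\alpha)^{1/2}\quad(d=2).
$$

The rule $m\approx4k\log N$ therefore does not extend to consecutive noisy samples.

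Finally, the factor $\frac13$ is also the price of not knowing the spectrum of a stationary Gaussian sequence. Define the minimax redundancy

$$
\mathcal R_m(\alpha)=\inf_f\sup_{\mathbf T}\mathrm{KL}\big(\mathcal{CN}(0,\mathbf I+\mathbf T)\,\|\,f\big).
$$

Here $f$ is a density on $\mathbb C^m$, and $\mathbf T\succeq0$ is Toeplitz in the time domain with diagonal at most $\alpha$.

**Corollary 1.** $(1-e^{-m})\lfloor m/3\rfloor\log\alpha-Cm\le\mathcal R_m(\alpha)\le\frac m3\log\alpha+Cm$.

*Proof:* By Carathéodory's theorem, each such $\mathbf T$ is a finite sum $\sum_jp_j\mathbf a(\theta_j)\mathbf a(\theta_j)^*$ with $p_j\ge0$. The proof of (8) allows arbitrary real frequencies, so (10) applies. Take for $f$ the normalized mixture of the laws $\mathcal{CN}(0,\boldsymbol\Gamma)$ with weights $\nu$. By (7), the divergence is at most $B(\mathbf p)-D(0)+4m$, which gives the upper bound.

The redundancy is at least the mutual information of any input distribution. The lower bound follows from Fano's inequality and Theorem 2 with $d=1$ and $\epsilon=e^{-m}$. ∎

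## V. Conclusion

We determined the information content of the first $m$ samples of an OFDM symbol under independent Rayleigh fading. On a fine grid, the pre-log factor is one third without channel knowledge and two thirds with the gains, and $2m/3$ nonorthogonal tones attain both. On coarser grids, layers of geometrically decreasing size are optimal.

The universal constants have not been optimized, so the theorems do not predict numerical performance at moderate SNR. Our decoders use exhaustive search. We also kept the independent fading model of [1] and did not count the cyclic prefix. Efficient decoding and correlated fading remain open.

## Appendix A: Proof of Proposition 1

We begin with two elementary bounds, which are also used in Appendix B. For a standard complex Gaussian vector $\mathbf u$ of dimension at most $\kappa$,

$$
\Pr(\|\mathbf u\|^2>8\mu)\le2^\kappa e^{-4\mu}\le e^{-3\mu}. \tag{12}
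$$

A ball of radius $C\varrho$ in $l\le\kappa$ complex dimensions has volume at most

$$
(\mu/\kappa)^l(C\mu)^l/l!\le e^{C\mu}. \tag{13}
$$

For each code we exclude at most $\kappa+4$ events, each of probability at most $e^{-3\mu}$. Their total probability is at most $\epsilon$, so some realization of the codebooks has error probability at most $\epsilon$.

**Lemma 1.** *Let $|\theta_c-c|\le2$ for $0\le c<m$. Suppose that each value occurs at most twice and that distinct values are $\frac14$-separated modulo $m$. Form the matrix with columns $\mathbf a(\theta_c)$, replacing each second copy by $\mathbf a'(\theta_c)$. Its determinant has modulus at least $e^{-Cm}$.*

*Proof:* Put $\sigma(t)=2|\sin(\pi t/m)|$ and $\theta_{c+m}=\theta_c+m$. For $\theta_c=c$ the determinant has modulus one. The Vandermonde formula therefore gives

$$
|\det|^2=\prod_{l=1}^{m-1}\prod_{c=0}^{m-1}\frac{\sigma(\theta_{c+l}-\theta_c)}{\sigma(l)},
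$$

where a coincident pair contributes $2\pi/m$ to the numerator.

Let $\bar l=\min(l,m-l)$. If $\bar l\le8$, every ratio is at least $1/(16\pi)$.

Otherwise write $\theta_{c+l}-\theta_c=l+e_c$, where $|e_c|\le4$ and $\sum_ce_c=0$. On $[l-4,l+4]$ we have $|(\log\sigma)''|\le\pi^2/\bar l^2$. The linear terms of the Taylor expansion cancel in the sum over $c$. The inner product is thus at least $\exp(-Cm/\bar l^2)$, and $\sum_l\bar l^{-2}\le C$. ∎

The next lemma shows that one layer spreads its output over the whole space $V$.

**Lemma 2.** *Condition on the earlier layers, and let $\mathbf W=\Psi(\boldsymbol\theta,\boldsymbol\xi)$ be given by (6) for a layer with $r\ge1$ triples. Then $\mathbf W$ has a density $f$ on the complexification of $V$, and $\mathbb E f(\mathbf W)^{1/2}\le e^{Cm}$.*

*Proof:* The domain and the target of $\Psi$ both have real dimension $6r$. Let $\mathbf B$ and $\mathbf B'$ have the columns $\Pi_V\mathbf a(\theta_c)$ and $\Pi_V\mathbf a'(\theta_c)$, written in an orthonormal basis of $V$. The Jacobian determinant is

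$$
\mathcal J=\det\begin{bmatrix}\mathbf B&0&\mathbf B'\operatorname{diag}(\operatorname{Re}\boldsymbol\xi)\\0&\mathbf B&\mathbf B'\operatorname{diag}(\operatorname{Im}\boldsymbol\xi)\end{bmatrix}.
$$

*Size of the Jacobian.* Let $\boldsymbol\xi^0$ equal $1$ on the first cell of each triple and $\mathrm i$ on the second. Then

$$
|\mathcal J(\boldsymbol\theta,\boldsymbol\xi^0)|=|\det[\mathbf B,\mathbf B_1']|\cdot|\det[\mathbf B,\mathbf B_2']|,
$$

where $\mathbf B'_1$ and $\mathbf B'_2$ contain the derivative columns of the first and second cells.

The fixed columns span a volume of at most one. Each factor is therefore at least the modulus of an $m\times m$ determinant, formed from the fixed columns and the corresponding unprojected columns. Lemma 1 applies to this determinant. Indeed, give each repeated node the index following its own cell, and shift by one the indices of the nodes between it and the third cell of its triple. The triples span disjoint intervals, so every node is within $\frac54$ of its index. Hence $|\mathcal J(\boldsymbol\theta,\boldsymbol\xi^0)|\ge e^{-Cm}$.

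The function $\mathcal J$ is real-linear in each $\xi_c$. For a real-linear functional $\lambda$ on $\mathbb C$ and $\xi\sim\mathcal{CN}(0,1)$, the variable $\lambda(\xi)$ is a centered Gaussian of variance $\|\lambda\|^2/2$. So $\mathbb E|\lambda(\xi)|^{-1/2}\le C|\lambda(\xi^0)|^{-1/2}$ whenever $|\xi^0|=1$. Applying this to each coordinate in turn gives

$$
\mathbb E|\mathcal J|^{-1/2}\le e^{Cm}. \tag{14}
$$

*Injectivity where $\mathcal J\ne0$.* Suppose that $\Psi(\boldsymbol\theta,\boldsymbol\xi)=\Psi(\tilde{\boldsymbol\theta},\tilde{\boldsymbol\xi})=\mathbf W$. If $\boldsymbol\theta=\tilde{\boldsymbol\theta}$, linear independence gives $\boldsymbol\xi=\tilde{\boldsymbol\xi}$.

Otherwise let $G(t)=\prod\sin(\pi(t-\theta)/m)$, where $\theta$ runs over the fixed nodes and the entries of $\boldsymbol\theta$. There are $m-r$ such nodes. Define $\tilde G$ in the same way from $\tilde{\boldsymbol\theta}$. The $r$-dimensional space $G\mathcal T_r\subset\mathcal T_m$ is the orthogonal complement of the columns at the zeros of $G$. Since $\mathbf W$ lies in the complex span of those columns, it is orthogonal to $G\mathcal T_r$. It is likewise orthogonal to $\tilde G\mathcal T_r$, and hence to $(G+u\tilde G)\mathcal T_r$ for all real $u$.

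For small $u$, the function $G+u\tilde G$ vanishes at the fixed nodes and at smooth perturbations $\theta_c(u)$ of the $\theta_c$. Thus $\mathbf W$ lies in the span of these $m-r$ columns, and $\mathbf W=\Psi(\boldsymbol\theta(u),\boldsymbol\xi(u))$ along a smooth curve. If $\theta_c\ne\tilde\theta_c$, then

$$
\theta_c'(0)=-\tilde G(\theta_c)/G'(\theta_c)\ne0 .
$$

The derivative of $\Psi$ therefore has a nonzero kernel vector, so $\mathcal J(\boldsymbol\theta,\boldsymbol\xi)=0$.

By (14), $\mathcal J\ne0$ almost surely. The density of $(\boldsymbol\theta,\boldsymbol\xi)$ is at most $(4/\pi)^{2r}$. Changing variables gives $f(\mathbf W)\le(4/\pi)^{2r}/|\mathcal J|$, and (14) finishes the proof. ∎

**Lemma 3.** *Suppose that the decoder knows the active frequencies, that there are at most $\kappa$ of them, and that they are $\frac14$-separated. Suppose also that their Gram determinant is at least $e^{-C\kappa}$ and that all $P(c)\ge1$. Then an amplitude codebook can carry $\frac12\sum_c\log P(c)-C\mu$ nats, with correct decoding in (5) outside two events of probability at most $e^{-3\mu}$ each.*

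*Proof:* The projection of $\mathbf z$ onto the active span is Gaussian, with density at most $e^{C\kappa}/\prod_cP(c)$. By (12), outside one event it lies within $\varrho$ of the correct torus.

Consider a wrong codeword $\tilde{\boldsymbol\rho}$, which is independent of $\mathbf z$. Cover each circle of its torus by points at most unit distance apart. By (2), the $\varrho$-neighborhood of the torus is covered by at most $\prod_c(1+2\pi\sqrt{P(c)}\tilde\rho_c)$ balls of radius $C\varrho$. By (13), its expected volume is at most $e^{C\mu}\prod_c\sqrt{P(c)}$.

The projection thus falls into this neighborhood with probability at most $e^{C\mu}\prod_cP(c)^{-1/2}$. A union bound completes the proof. ∎

*Proof of Proposition 1:* By (12), we may assume that $\|\boldsymbol\xi\|^2\le8\mu$ and $\|\mathbf v\|^2\le8\mu$. This also excludes the silent event. Consider a nonempty layer $j$, and supply its decoder with the correct earlier layers. This does not change the event that some stage fails.

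The projection onto $V$ removes the earlier layers, so $P_j^{-1/2}\Pi_V\mathbf z=\mathbf W+\mathbf e$. The error $\mathbf e$ comes from rounding to the grid, from the later layers and from the noise. By (2), (3) and (4),

$$
\|\mathbf e\|\le C\varrho\Big(\frac1R+\sqrt{\frac{P_{j+1}}{P_j}}+\frac1{\sqrt{P_j}}\Big)\le\delta:=C\varrho\sqrt{\frac{P_{j+1}}{P_j}} .
$$

A wrong codeword $\tilde{\boldsymbol\theta}$ can be chosen only if $\mathbf W$ is within $2\delta$ of $\mathcal F(\tilde{\boldsymbol\theta})$. This neighborhood lies in the product of a ball of radius $C\varrho$ in $2r_j$ complex dimensions and a ball of radius $2\delta$ in $r_j$ complex dimensions. By (13), its volume is at most $e^{C\mu}(P_{j+1}/P_j)^{r_j}$.

By Lemma 2 and Markov's inequality, $f(\mathbf W)\le e^{C\mu}$ outside an event of probability $e^{-3\mu}$. Since $\tilde{\boldsymbol\theta}$ is independent of $\mathbf W$, the probability that it is chosen while no excluded event occurs is at most $e^{C\mu}(P_{j+1}/P_j)^{r_j}$. By the union bound, layer $j$ can carry $r_j\log(P_j/P_{j+1})-C\mu$ nats at a further error probability of $e^{-3\mu}$. If this number is negative, we use a single codeword. There are at most $m/2$ nonempty layers, which keeps the number of excluded events at most $m+4$.

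For $d=2$, add the columns $\mathbf a(c)$ of the unoccupied cells to the active columns and apply Lemma 1. Deleting unit columns cannot decrease a Gram determinant. Hence Lemma 3 applies and adds $\sum_jr_j\log P_j-C\mu$ nats.

Finally, let $R<4$. The $m$ grid points $\lceil cR\rceil/R$ are $\frac14$-separated, and each is within one of its cell. Use them as fixed frequencies with nominal power $\alpha$ and $\kappa=m$. Lemmas 1 and 3 give the last claim. ∎

## Appendix B: Proof of Proposition 2

We first bound the distance between codewords. With $c$ ranging over the even cells, let $\mathbf X=\sum_cu_c\mathbf a(c)$ and $\mathbf X'=\sum_cu'_c\mathbf a(c)$. In the time domain both vectors have period $m/2$, and entry $t$ of $\sum_c(u_c\mathbf a(c)+u_c'\mathbf a'(c))$ is $X_t+\mathrm i\tau_tX'_t$. Since $\tau_{t+m/2}=\tau_t+\pi$ and $|\tau_t|\le\pi$, the entries $t$ and $t+m/2$ determine $(X_t,X'_t)$ through a matrix of bounded norm. Hence

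$$
\Big\|\sum_c\big(u_c\mathbf a(c)+u'_c\mathbf a'(c)\big)\Big\|^2\ge C^{-1}\sum_c\big(|u_c|^2+|u_c'|^2\big). \tag{15}
$$

Let $\theta_c$ and $\tilde\theta_c$ lie within $\eta$ of $c$. Replace $\mathbf a(c)$ by $\mathbf a(\tilde\theta_c)$, and replace $\mathbf a'(c)$ by the divided difference $\int_0^1\mathbf a'(\tilde\theta_c+t(\theta_c-\tilde\theta_c))\,dt$. By (3), the underlying matrix changes by at most $C\eta$ in norm. We fix $\eta$ so small that (15) remains true with a larger constant.

Now index the tones by their groups $l=1,\dots,k$. Let $\boldsymbol\theta$ be the transmitted codeword and $\tilde{\boldsymbol\theta}$ another one. Put $\delta_l=|\theta_l-\tilde\theta_l|$ if both use the same cell in group $l$, and $\delta_l=1$ otherwise. Let $U$ be the column span of $\tilde{\boldsymbol\theta}$, and let

$$
\mathbf e=\sqrt{P/g}\;\Pi_{U^\perp}\sum_l\xi_l\mathbf a(\theta_l).
$$

Subtract any vector of $U$ from $\sum_l\xi_l\mathbf a(\theta_l)$. In a shared cell, the divided difference keeps the coefficient $\xi_l(\theta_l-\tilde\theta_l)$. In a cell used only by $\boldsymbol\theta$, the column keeps the coefficient $\xi_l$. The perturbed form of (15) thus gives

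$$
\|\mathbf e\|^2\ge\frac{P}{Cg}\sum_l|\xi_l|^2\delta_l^2 .
$$

If the decoder chooses $\tilde{\boldsymbol\theta}$, then $\|\Pi_{U^\perp}\mathbf y\|\le\|\mathbf v\|$. Equivalently,

$$
\|\mathbf e\|^2+2\operatorname{Re}(\mathbf e^*\mathbf v)\le\|\Pi_U\mathbf v\|^2 .
$$

Given the codewords and $\boldsymbol\xi$, the two noise terms are independent. The Chernoff bound with parameter $\frac12$ shows that this event has probability at most

$$
2^ke^{-\|\mathbf e\|^2/4}\le2^k\prod_le^{-A_l\delta_l^2},\qquad A_l=\frac{P|\xi_l|^2}{Cg}.
$$

We may assume $\eta R\ge1$, since otherwise $m/k\le P\le\eta^{-2}$ and the proposition is trivial. Each cell then offers at least $\eta R$ grid points. Averaging over $\tilde\theta_l$ gives

$$
\mathbb E\,e^{-A_l\delta_l^2}\le e^{-A_l}+\frac{Ck}m\Big(\frac1R+\frac1{\sqrt{A_l}}\Big)\le\frac{Cg^{3/2}k}{m\sqrt P}\big(1+|\xi_l|^{-3}\big).
$$

Here we used $e^{-A}\le A^{-3/2}$, $P\ge m/k$ and $R\ge\sqrt P$.

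Since $\mathbb E(1+|\xi_l|^{-3})^{1/2}\le C$, we have $\prod_l(1+|\xi_l|^{-3})\le e^{C\mu}$ outside an event of probability $e^{-3\mu}$. Also $g^{3k/2}\le e^{C\mu}$. Outside that event, a given wrong codeword is chosen with probability at most $e^{C\mu}(k/(m\sqrt P))^k$. The frequencies can therefore carry $k\log(m\sqrt P/k)-C\mu$ nats.

For $d=2$, the perturbed form of (15) bounds the Gram determinant of the active columns below by $e^{-Ck}$. Lemma 3 adds $\frac k2\log P-C\mu$ nats, and (12) bounds the probability of the silent event. ∎

## Appendix C: Proof of Proposition 3

Let $f$ be the mixture of the densities $\mathcal{CN}(0,\boldsymbol\Gamma)$ with weights $\nu(\boldsymbol\Gamma)$, so that $\int f\le1$. For $d=2$, condition on the gains throughout. Fix a message, with power vector $\mathbf p$, and write (1) as $\mathbf y=\mathbf u+\mathbf v$. Let $U$ be the span of the active columns, so that $\dim U\le\kappa$. Put $\mathbf y_\perp=\Pi_{U^\perp}\mathbf y=\Pi_{U^\perp}\mathbf v$.

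*The mixture is large at the output.* Take $\boldsymbol\Gamma$ from (7). Since $\boldsymbol\Gamma\succeq\mathbf I$,

$$
\mathbf y^*\boldsymbol\Gamma^{-1}\mathbf y\le\mathbf u^*\boldsymbol\Gamma^{-1}\mathbf u+2|\mathbf u^*\boldsymbol\Gamma^{-1}\mathbf v|+\|\Pi_U\mathbf v\|^2+\|\mathbf y_\perp\|^2 .
$$

The first three terms have total mean at most $4\kappa+4\sqrt\kappa+\kappa\le9\kappa$. So, with probability at least $\frac78$,

$$
f(\mathbf y)\ge\pi^{-m}\exp\big(-B(\mathbf p)-72\kappa-\|\mathbf y_\perp\|^2\big). \tag{16}
$$

*The true density is small.* We claim that the law of $\mathbf y$, restricted to an event of probability at least $\frac78$, has density at most

$$
\pi^{-m}\exp\big(C\kappa-D(0)/d-\|\mathbf y_\perp\|^2\big). \tag{17}
$$

For $d=1$, this follows from the formula for the Gaussian density.

For $d=2$, we use the following theorem [17, Thm. 1.1]. If $\mathbf X$ has independent real coordinates with densities at most $K$, then its orthogonal projection onto any $l$-dimensional subspace has density at most $(CK)^l$. It follows that, for a matrix $\mathbf M$ with $l$ independent rows, $\mathbf{MX}$ has density at most $(CK)^l\det(\mathbf{MM}^T)^{-1/2}$.

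Partition $(-1,1)$ into the intervals $\pm[1-2^{1-l},1-2^{-l})$, $l\ge1$. Condition on the interval that contains each $\operatorname{Re}\zeta_j$, and let $1/K_j$ be its length. The arcsine density varies by a factor of at most two on each interval. Hence the variables $K_j\operatorname{Re}\zeta_j$ are conditionally independent with densities at most two. Moreover, $\mathbb E\log K_j\le C$.

Because the $\mathbf a_j$ are real, $\operatorname{Re}\Pi_U\mathbf y$ is a linear image of these variables and of $\operatorname{Re}\Pi_U\mathbf v$. Its conditional density is therefore at most

$$
C^\kappa\det\Big(\mathbf I+\sum_jK_j^{-2}p_j\mathbf a_j\mathbf a_j^T\Big)^{-1/2}.
$$

By the Cauchy–Binet formula, $\log\det(\mathbf I+\sum_je^{t_j}p_j\mathbf a_j\mathbf a_j^T)$ is the logarithm of a nonnegative combination of exponentials, so it is convex in $(t_j)$. Its gradient at zero has entries $\gamma_j=p_j\mathbf a_j^T(\mathbf I+\mathbf T)^{-1}\mathbf a_j\ge0$, whose sum is at most $\kappa$. The density is thus at most

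$$
C^\kappa\exp\Big(-\tfrac12D(0)+\sum_j\gamma_j\log K_j\Big).
$$

By Markov's inequality, $\sum_j\gamma_j\log K_j\le C\kappa$ with probability at least $\frac78$. Given the phases and the real part, the noise gives $\operatorname{Im}\Pi_U\mathbf y$ a density of at most one. The vector $\mathbf y_\perp$ is an independent standard complex Gaussian. This proves (17).

*Counting messages.* Let $S=\sup_{\mathbf p}[B(\mathbf p)-D(0)/d]$. By (16) and (17), a message with decoding region $\mathcal D$ is decoded correctly with probability at most $\frac14+e^{S+C\kappa}\int_{\mathcal D}f$. The $M$ decoding regions are disjoint. Averaging over the messages, and over the gains if $d=2$, gives

$$
\tfrac12\le\tfrac14+e^{S+C\kappa}/M .
$$

This is the desired bound. ∎

## Appendix D: Proof of Proposition 4

The proof rests on a form of Crofton's formula that holds for every projection of the Fourier columns.

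**Lemma 4.** *Let $V\subset\mathbb R^m$ be a subspace and $0<\delta\le1$. A $\delta$-separated set of unit vectors of the form $\Pi_V\mathbf a(\theta)/\|\Pi_V\mathbf a(\theta)\|$, $0\le\theta<m$, has at most $\pi m/\delta$ elements.*

*Proof:* Order the vectors $\mathbf u_1,\dots,\mathbf u_n$ by frequency, and let $\mathbf X$ be a standard Gaussian vector in $V$. The signs of $\mathbf X^T\mathbf u_l$ and $\mathbf X^T\mathbf u_{l+1}$ differ with probability $\angle(\mathbf u_l,\mathbf u_{l+1})/\pi\ge\delta/\pi$. Each sign change gives a separate zero of $\mathbf X^T\mathbf a(\cdot)\in\mathcal T_m$. Hence $(n-1)\delta/\pi\le m-1$. ∎

Let $J=\lceil s\rceil$, and let $(q_0,\dots,q_J)$ be a positive probability vector, to be chosen at the end. Put $\delta_\ell=\frac14\sqrt{q_\ell}\,e^{-\ell/2}$.

For each subspace $V$ and each $1\le\ell\le J$, fix a maximal $\delta_\ell$-separated subset $\mathcal N(V,\ell)$ of the normalized nonzero projections $\Pi_V\mathbf a_j$. By Lemma 4, its size is at most $\min(N,\pi m/\delta_\ell)$, and hence at most

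$$
n_\ell:=4\pi m\,q_\ell^{-1/2}e^{\min(\ell,w)/2}.
$$

If all real frequencies are allowed, the same bound holds with $w=\infty$.

**Step 1: greedy selection.** Fix $\mathbf p$. We maintain a subspace $Q$, initially $\mathbb R^m$, and a set of unused indices, initially $\operatorname{supp}\mathbf p$. Let $\boldsymbol\Sigma_Q$ be the compression of $\mathbf I+\mathbf T$ to $Q$. For $\mathbf x\in Q$, put $|\mathbf x|_Q^2=\mathbf x^T\boldsymbol\Sigma_Q^{-1}\mathbf x\le\|\mathbf x\|^2$. The *residual energy* is $\sum_{j\text{ unused}}p_j\|\Pi_Q\mathbf a_j\|^2$.

We run phases $\ell=J,\dots,1$. Phase $\ell$ starts with residual energy at most $\kappa e^\ell$ and ends as soon as it is at most $\kappa e^{\ell-1}$. Let $V_\ell$ be the value of $Q$ at the start of the phase. For the unused indices with nonzero projection onto $V_\ell$, put

$$
\omega_j=p_j\|\Pi_{V_\ell}\mathbf a_j\|^2,\qquad \mathbf u_j=\Pi_{V_\ell}\mathbf a_j/\|\Pi_{V_\ell}\mathbf a_j\|.
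$$

Then $\sum_j\omega_j\le\kappa e^\ell$.

Suppose that the phase has not ended, so that $\sum_{j\text{ unused}}\omega_j\|\Pi_Q\mathbf u_j\|^2>\kappa e^{\ell-1}$. The unused indices with $\|\Pi_Q\mathbf u_j\|\ge\frac12$ then have total weight at least $(e^{-1}-\frac14)\kappa e^\ell\ge\kappa e^\ell/9$. On the other hand,

$$
\sum_{j\text{ unused}}\omega_j|\Pi_Q\mathbf u_j|_Q^2\le\operatorname{tr}(\boldsymbol\Sigma_Q^{-1}\Pi_Q\mathbf T\Pi_Q)\le\operatorname{rank}\mathbf T\le\kappa .
$$

So some unused $j$ satisfies both $\|\Pi_Q\mathbf u_j\|\ge\frac12$ and $|\Pi_Q\mathbf u_j|_Q\le3e^{-\ell/2}$. Select $\hat{\mathbf u}\in\mathcal N(V_\ell,\ell)$ within $\delta_\ell$ of $\mathbf u_j$. Mark $j$ as used, and replace $Q$ by $Q'=Q\cap\hat{\mathbf u}^\perp$.

We have $\|\Pi_Q\hat{\mathbf u}\|\ge\frac14$ and $|\Pi_Q\hat{\mathbf u}|_Q\le\frac{13}4e^{-\ell/2}$. By Cramer's rule,

$$
\frac{\det\boldsymbol\Sigma_{Q'}}{\det\boldsymbol\Sigma_Q}=\frac{|\Pi_Q\hat{\mathbf u}|_Q^2}{\|\Pi_Q\hat{\mathbf u}\|^2}\le169\,e^{-\ell}. \tag{18}
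$$

Each step removes one dimension and uses one index, so there are at most $\kappa$ steps in all.

**Step 2: comparison with $D$.** Let $\mathcal S_\ell$ be the set of vectors selected in phase $\ell$, let $k_\ell$ be its size, and let $E_\ell$ be its span. Then $\dim E_\ell=k_\ell$. With $V_0$ the final subspace, $\mathbb R^m$ is the orthogonal sum of $V_0,E_1,\dots,E_J$. Define

$$
k_0=\kappa-\sum_{\ell\ge1}k_\ell,\qquad L(t)=\sum_{\ell\ge0}k_\ell(\ell-t)_+,\qquad \Lambda=\sum_{\ell\ge0}k_\ell\log\frac1{q_\ell}.
$$

Multiplying (18) over all steps and using $\det\boldsymbol\Sigma_{V_0}\ge1$ gives

$$
L(0)\le D(0)+C\kappa. \tag{19}
$$

An index used in phase $\ell$ leaves energy at most $\omega_j\delta_\ell^2$ in every later subspace. The used indices together therefore leave at most $\sum_\ell\kappa e^\ell\delta_\ell^2\le\kappa$. Adding the residual energy, we obtain $\operatorname{tr}(\Pi_{V_\ell}\mathbf T)\le2\kappa e^\ell$ for $0\le\ell\le J$.

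For $t\ge0$, put

$$
\boldsymbol\Gamma_t=\Pi_{V_0}+\sum_{\ell\ge1}q_\ell^{-1}e^{(\ell-t)_+}\Pi_{E_\ell}\succeq\mathbf I .
$$

Then $\operatorname{tr}(\boldsymbol\Gamma_t^{-1}e^{-t}\mathbf T)\le4\kappa$ and $\log\det\boldsymbol\Gamma_t\le L(t)+\Lambda$. Apply the inequality $\log\det\mathbf X\le\operatorname{tr}\mathbf X-m$ to $\mathbf X=\boldsymbol\Gamma_t^{-1/2}(\mathbf I+e^{-t}\mathbf T)\boldsymbol\Gamma_t^{-1/2}$. This gives

$$
D(t)\le L(t)+\Lambda+4\kappa. \tag{20}
$$

**Step 3: weights.** We use $\boldsymbol\Gamma=\boldsymbol\Gamma_0$ in (7). This matrix is determined by the label $(\mathcal S_J,\dots,\mathcal S_1)$, and each net $\mathcal N(V_\ell,\ell)$ is determined by the earlier sets. So at most $\prod_{\ell\ge1}n_\ell^{k_\ell}/k_\ell!$ labels have given sizes $(k_\ell)$. Give each of them the weight

$$
\nu=\frac{\kappa!}{k_0!}\prod_{\ell\ge0}q_\ell^{k_\ell}\prod_{\ell\ge1}n_\ell^{-k_\ell}.
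$$

By the multinomial theorem, the weights sum to at most one. We also have $\kappa!/k_0!\ge(\kappa/e)^{\kappa-k_0}$ and $\sum_\ell k_\ell\min(\ell,w)=L(0)-L(w)$. Therefore

$$
\log\frac{\det\boldsymbol\Gamma}{\nu}\le\kappa\log\frac m\kappa+\frac32L(0)-\frac12L(w)+\frac52\Lambda+C\kappa. \tag{21}
$$

**Step 4: choice of $q$.** For uniform $q$, we have $\Lambda\le\kappa\log(s+2)$. Substituting (19) and (20) into (21) proves (9).

For (8), take $q_\ell$ proportional to $\exp(-\frac17\min(\ell,s-\ell))$. The normalizing sum is at most $C$. Since $\min(\ell,s-\ell)=\ell-2(\ell-s/2)_+$,

$$
\Lambda\le\tfrac17\big[L(0)-2L(s/2)\big]+C\kappa .
$$

Combining this with (19) and (20), we get

$$
\begin{aligned}
\tfrac32L(0)&=2L(0)-L(s/2)-\tfrac12\big[L(0)-2L(s/2)\big]\\
&\le2D(0)-D(s/2)+\Lambda-\tfrac72\Lambda+C\kappa .
\end{aligned}
$$

Insert this into (21) and drop the term $-\frac12L(w)$. The multiples of $\Lambda$ cancel, which proves (8). ∎
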